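# A Short Convergence Proof for Anchor-Changing Regularized Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Liu, Kalathil, Kumar and Tian proved that anchor-changing regularized natural policy gradient (ARNPG) converges globally at rate $\tilde O(1/T)$ for three multi-objective criteria in Markov decision processes: smooth concave scalarization, hard constraints, and max-min trade-off. Their proof combines a convergence theorem for entropy-regularized natural policy gradient with convex analysis on visitation distributions. We replace both by one linear identity, obtained by averaging the logarithm of the update rule. This gives short proofs of all three theorems, for the same algorithms and with constants that are no larger. The proofs also allow a smaller regularization weight, which improves the factor $(1-\gamma)^{-5}$ in the optimality gap to $(1-\gamma)^{-4}$.

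## 1 Introduction

A policy in a Markov decision process (MDP) with $m$ rewards earns a vector $v\in\mathbb R^m$ of values, and a criterion is needed to compare such vectors. Three common choices are the following.

1. Smooth scalarization: maximize a smooth concave function $F(v)$.
2. Hard constraints: maximize $v_1$ while keeping $v_2,\dots,v_m$ above given thresholds.
3. Max-min trade-off: maximize $\min_\lambda\Phi(v,\lambda)$ for a smooth concave-convex $\Phi$.

Zhou et al. [1] handle all three with the ARNPG framework. An outer loop picks a linear combination of the rewards. An inner loop then runs natural policy gradient (NPG) on that reward, with a KL penalty toward the current "anchor" policy. With softmax policies and exact gradients, the error after $T$ NPG steps is $\tilde O(1/T)$. No ergodicity or coverage assumption is needed.

The main difficulty is to show that a truncated inner loop satisfies the three-point inequality of mirror ascent, up to a small error. The proof in [1] first obtains that inequality for the exact regularized optimum, through the Bregman geometry of visitation distributions. It then transfers the inequality to the computed policy, using the theorem of Cen et al. [3] on convergence of both values and log-policies. We argue directly with the computed policies, and the regularized optimum never appears.

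**Main contributions**

1. We derive the fundamental inequality of ARNPG (Proposition 1) from the single identity (15). The argument uses only the Bellman equation of a fixed policy and the nonnegativity of KL divergence and of transition matrices.
2. We deduce the three convergence theorems of [1] (Theorems 1–3), covering every parameter choice allowed there. No lemma of [1] and no convergence theorem for NPG is assumed.
3. Using a known bound on the divergence between visitation distributions [14], we lower the required regularization weight from order $(1-\gamma)^{-3}$ to order $(1-\gamma)^{-2}$.

### 1.1 Related works

The closest works are [1] and its predecessor on constrained MDPs [2]. Both follow the route described above, and we know of no other proof for these algorithms. Mirror descent on visitation distributions with a conditional entropy was studied by Neu et al. [4]. It was applied to concave utilities by Moreno et al. [5] for finite horizons, and by Kubo et al. [6] to a discounted scalarization problem. The guarantee in [6] is for exact solutions of the regularized subproblems, so it does not address truncation.

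Our ingredients have a history. Identity (15) is a statewise form of the regularized performance difference lemma [7, 9]. At a fixed point of the update it gives the soft suboptimality identity of Mei et al. [8, Lemma 26]. The nonnegativity of the NPG log-normalizer, and its domination by the one-step improvement, are central in Agarwal et al. [10]. Our contraction step is the classical argument for policy iteration [11]. For related soft Bellman arguments, see [3, 12, 13]. Our contribution is to observe that the same identity yields both the decay of the residual and the inexact three-point inequality.

Appendix D compares the proofs step by step.

## 2 Preliminaries

**System model** Fix finite sets $\mathcal S,\mathcal A$ with $|\mathcal A|\ge2$, a transition kernel $P$, an initial distribution $\rho$, a discount $\gamma\in(0,1)$, and rewards $r_1,\dots,r_m:\mathcal S\times\mathcal A\to[0,1]$. Put $H:=1/(1-\gamma)$.

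Policies are stationary and possibly randomized. For a policy $\pi$ and a real reward $r$, let $P_\pi$ be the state transition matrix and let $r_\pi(s):=\sum_a\pi(a|s)r(s,a)$. The value function is $V_r^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. The series $\sum_{j\ge0}\gamma^jP_\pi^j$ shows that
$$
(I-\gamma P_\pi)^{-1}\ge I\ \text{ entrywise},\qquad (I-\gamma P_\pi)^{-1}\mathbf 1=H\mathbf 1. \tag{1}
$$

For $W\in\mathbb R^{\mathcal S}$, write $W(\rho):=\rho^\top W$ and $(PW)(s,a):=\sum_{s'}P(s'|s,a)W(s')$. The state visitation distribution is $\nu^\pi:=(1-\gamma)\rho^\top(I-\gamma P_\pi)^{-1}$, and $d^\pi(s,a):=\nu^\pi(s)\pi(a|s)$. The value vector $v(\pi)\in[0,H]^m$ has entries $v_i(\pi):=V^\pi_{r_i}(\rho)=H\langle d^\pi,r_i\rangle$. The set $\mathcal V$ of all value vectors is convex and compact [15].

The algorithms use softmax policies $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$, while comparison policies are arbitrary. We discard the states that no policy can reach from $\rho$. They affect no value at $\rho$, and their entries in the gradient and Fisher matrix below vanish. Thus $d^\pi>0$ for every softmax policy $\pi$.

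**Mirror ascent** We need the classical three-point inequality only for the dual variable in Section 4.3. Let $D$ denote KL divergence, and let $\Lambda$ be a nonempty closed convex subset of the probability simplex $\Delta([m])$. Suppose $D(\cdot\|\bar\lambda)$ is finite on $\Lambda$, and let $\lambda^+$ minimize $\langle g,\lambda\rangle+D(\lambda\|\bar\lambda)/\eta'$ over $\Lambda$. Then $D(\cdot\|\lambda^+)$ is finite on $\Lambda$, and
$$
\eta'\langle g,\lambda^+-\lambda\rangle\le D(\lambda\|\bar\lambda)-D(\lambda\|\lambda^+)-D(\lambda^+\|\bar\lambda),\qquad\forall\lambda\in\Lambda. \tag{2}
$$
This is the Pythagorean inequality [16, Theorem 11.6.1] for projecting $q_i\propto\bar\lambda_ie^{-\eta'g_i}$ onto $\Lambda$. We also use the chain rule, joint convexity and data processing for $D$, and Pinsker's inequality $D(p\|q)\ge\frac12\|p-q\|_1^2$ [16].

**Notations** Inequalities, maxima and absolute values of vectors are entrywise. Let $D[\pi\|\mu]\in\mathbb R^{\mathcal S}$ have entries $D(\pi(\cdot|s)\|\mu(\cdot|s))$, and define
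$$
B(\pi\|\mu):=\rho^\top(I-\gamma P_\pi)^{-1}D[\pi\|\mu]\ge0. \tag{3}
$$
In the notation of [1], this is $D_{d^\pi_\rho}(\pi\|\mu)/(1-\gamma)$.

## 3 Anchor-changing regularized natural policy gradient

Given a reward $r$, a softmax anchor $\mu$ and a weight $\alpha>0$, the regularized value function of a policy $\pi$ is
$$
W^\pi:=(I-\gamma P_\pi)^{-1}\big(r_\pi-\alpha D[\pi\|\mu]\big),\qquad\text{so that}\quad W^\pi(\rho)=V_r^\pi(\rho)-\alpha B(\pi\|\mu). \tag{4}
$$
Let $\mathcal F(\theta):=\mathbb E_{(s,a)\sim d^{\pi_\theta}}[\nabla_\theta\log\pi_\theta(a|s)\,\nabla_\theta\log\pi_\theta(a|s)^\top]$ be the Fisher matrix, with Moore–Penrose inverse $\mathcal F(\theta)^\dagger$. All four algorithms below are those of [1].

**Algorithm 1: InnerLoop$(r,\mu,\alpha,\eta,n)$.** Starting from the parameter of $\mu$, perform $n$ updates
$$
\theta\leftarrow\theta+\eta\,\mathcal F(\theta)^\dagger\,\nabla_\theta W^{\pi_\theta}(\rho), \tag{5}
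$$
and return $\pi_\theta$. If $n\le0$, no update is performed.

### 3.1 Theoretical guarantee of ARNPG

The following statement is [1, Proposition 1], with the constant $5$ inside the logarithm lowered to $2$.

**Proposition 1.** *Let $\alpha,\epsilon>0$, $\eta=(1-\gamma)/\alpha$, and $n\ge1+H\log(2H^2\|r\|_\infty/\epsilon)$. Then $\pi^+=\mathrm{InnerLoop}(r,\mu,\alpha,\eta,n)$ satisfies, for every policy $\pi$,*
$$
V_r^\pi(\rho)-V_r^{\pi^+}(\rho)\le\alpha\big[B(\pi\|\mu)-B(\pi\|\pi^+)-B(\pi^+\|\mu)\big]+\epsilon. \tag{6}
$$

*Remark.* The first two divergences telescope when $\pi^+$ becomes the next anchor. The third pays for the error of linearizing the criterion.

*Proof sketch of Proposition 1.* Let $p_t$ be the inner iterates and $W_t:=W^{p_t}$. Taking logarithms in the update shows that
$$
e_t=(I-\gamma P_\pi)(W^\pi-W_t)+\alpha D[\pi\|p_{t+1}]
$$
is the same vector for every $\pi$. The choices $\pi=p_t$ and $\pi=p_{t+1}$ give $0\le e_t\le W_{t+1}-W_t$. Dropping the divergence then gives $e_t=O(\gamma^t)$. Keeping it and inverting $I-\gamma P_\pi$ gives (6). The full proof is in Appendix B.

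## 4 Theoretical applications

Each algorithm runs for $K\ge1$ macro steps. For a direction $g\in\mathbb R^m$, write
$$
\mathrm{Step}_k(g,\mu):=\mathrm{InnerLoop}\Big(\sum_ig_ir_i,\ \mu,\ \alpha,\ \eta,\ t_k\Big).
$$
Each application supplies a constant $c>0$ and a bound $L_k$ on the $\ell_1$ norm of the directions used at macro step $k$. The parameters are required to satisfy
$$
\pi_0\text{ uniform},\qquad\alpha\ge cH^2,\qquad\eta=\frac{1-\gamma}{\alpha},\qquad t_k\ge1+H\log\frac{5L_kK}{c\log|\mathcal A|}. \tag{7}
$$
The theorems of [1] use the same $c$ and $L_k$, require $\alpha\ge cH^3$, and take the smallest admissible integer $t_k$. They are therefore special cases of Theorems 1–3.

In the corollaries, $\alpha=cH^2$, each $t_k$ is the smallest admissible integer, and $T$ is the total number of updates (5). The $O(\cdot)$ bounds hold with absolute constants once $T$ is large enough for the given problem. All proofs are in Appendix C.

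### 4.1 Smooth concave scalarization function

Let $F$ be concave on $\mathcal V$, with $\|\nabla F(v)\|_1\le L$ and $\|\nabla F(v)-\nabla F(v')\|_1\le\beta\|v-v'\|_\infty$. Let $\pi^*$ maximize $F(v(\pi))$.

**Algorithm 2: ARNPG-IMD.** For $k=0,\dots,K-1$, set $\pi_{k+1}=\mathrm{Step}_k(\nabla F(v(\pi_k)),\pi_k)$. Return the best of $\pi_1,\dots,\pi_K$.

**Theorem 1.** *Assume (7) with $c=\beta$ and $L_k=L$. Then*
$$
F(v(\pi^*))-\max_{1\le k\le K}F(v(\pi_k))\le F(v(\pi^*))-\frac1K\sum_{k=1}^KF(v(\pi_k))\le\frac{2\alpha\log|\mathcal A|}{(1-\gamma)K}. \tag{8}
$$

**Corollary 1.** *The optimality gap of ARNPG-IMD is $O(\beta H^4\log|\mathcal A|\cdot\log T/T)$.*

### 4.2 Constrained Markov decision process

Given $b\in[0,H]^{m-1}$, define the violation vector $\delta(\pi):=b-v_{2:m}(\pi)$. Let $\pi^*$ maximize $v_1(\pi)$ subject to $\delta(\pi)\le0$. As in [1], let $\lambda^*\ge0$ be an optimal Lagrange multiplier, so that
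$$
v_1(\pi)-\langle\lambda^*,\delta(\pi)\rangle\le v_1(\pi^*),\qquad\forall\pi. \tag{9}
$$
Write $\delta_k:=\delta(\pi_k)$. The dual update below originates with Yu and Neely [17].

**Algorithm 3: ARNPG-EPD.** Set $\lambda_0=\max\{-\eta'\delta_0,0\}$. For $k=0,\dots,K-1$, set
$$
\pi_{k+1}=\mathrm{Step}_k\big((1,\lambda_k+\eta'\delta_k),\pi_k\big),\qquad\lambda_{k+1}=\max\{-\eta'\delta_{k+1},\ \lambda_k+\eta'\delta_{k+1}\}. \tag{10}
$$
Return one of $\pi_1,\dots,\pi_K$ uniformly at random.

**Theorem 2.** *Let $\eta'>0$. Assume (7) with $c=2\eta'm$ and $L_k=1+\eta'(m-1)H+\|\lambda_k\|_1$. Then*
$$
v_1(\pi^*)-\frac1K\sum_{k=1}^Kv_1(\pi_k)\le\frac{2\alpha\log|\mathcal A|}{(1-\gamma)K}, \tag{11}
$$
$$
b_i-\frac1K\sum_{k=1}^Kv_i(\pi_k)\le\frac1K\left(\frac{2\|\lambda^*\|_2}{\eta'}+\sqrt{\frac{5\alpha\log|\mathcal A|}{(1-\gamma)\eta'}}\right),\qquad i=2,\dots,m. \tag{12}
$$

In [1], the factor $2$ in (11) and the factor $\sqrt5$ in (12) are both $3$, and $\eta'\le1$ is assumed.

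**Corollary 2.** *For $\eta'=1$, ARNPG-EPD has average optimality gap $O(mH^4\log|\mathcal A|\cdot\log T/T)$ and average violation $O\big((H\|\lambda^*\|_2+H^{5/2}\sqrt{m\log|\mathcal A|})\log T/T\big)$.*

### 4.3 Max-min trade-off criteria

Let $\Lambda\subseteq\Delta([m])$ be nonempty, closed and convex. These properties are implicit in [1], whose proof applies (2) on $\Lambda$. Let $\Phi$ on $\mathcal V\times\Delta([m])$ be concave in $v$ and convex in $\lambda$, with $\|\nabla_v\Phi\|_1\le L$.

Put $\Psi(v,\lambda):=\|v\|_\infty+\|\lambda\|_1$, and assume that $G:=(\nabla_v\Phi,-\nabla_\lambda\Phi)$ is $\beta$-Lipschitz from the norm $\Psi$ to its dual norm. Define $F(v):=\min_{\lambda\in\Lambda}\Phi(v,\lambda)$, and let $\pi^*$ maximize $F(v(\pi))$.

For a pair $z=(\pi,\lambda)$, write $X(z):=(v(\pi),\lambda)$. At macro step $k$, a *joint step* from $(\mu,\bar\lambda)$ in direction $(g^v,-g^\lambda)$ returns
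$$
\Big(\mathrm{Step}_k(g^v,\mu),\ \ \arg\min_{\lambda\in\Lambda}\big\{\langle g^\lambda,\lambda\rangle+D(\lambda\|\bar\lambda)/\eta'\big\}\Big).
$$

**Algorithm 4: ARNPG-OMDA.** Set $z_0=\tilde z_0=(\pi_0,\lambda_0)$ with $\lambda_0$ uniform. For $k=0,\dots,K-1$:

1. Obtain $\tilde z_{k+1}=(\tilde\pi_{k+1},\tilde\lambda_{k+1})$ by a joint step from $z_k$ in direction $G(X(\tilde z_k))$.
2. Obtain $z_{k+1}$ by a joint step from $z_k$ in direction $G(X(\tilde z_{k+1}))$.

Return one of $\tilde\pi_1,\dots,\tilde\pi_K$ uniformly at random.

**Theorem 3.** *Let $0<\eta'\le1/(6\beta)$. Assume (7) with $c=6\beta$ and $L_k=L$. Then*
$$
F(v(\pi^*))-F\Big(\frac1K\sum_{k=1}^Kv(\tilde\pi_k)\Big)\le\frac{3\alpha\log|\mathcal A|}{(1-\gamma)K}+\frac{\log m}{\eta'K}. \tag{13}
$$

**Corollary 3.** *For $\eta'=1/(6\beta)$, the gap in (13) is $O\big(\beta(H^4\log|\mathcal A|+H\log m)\log T/T\big)$.*

## 5 Conclusion and future works

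One identity for the inner update gives the fundamental inequality of ARNPG, and each of the three convergence theorems then follows from one telescoping sum. Like the theorems of [1], our argument is limited to tabular softmax policies, exact gradients and the step size $\eta=(1-\gamma)/\alpha$. Extending it to smaller step sizes and to estimated gradients is a natural next step.

## A Supporting lemmas

Both lemmas are known, and we prove them for completeness. The first identifies the inner update with soft policy iteration [3].

**Lemma 1.** *For $\eta=(1-\gamma)/\alpha$, the update (5) maps a softmax policy $p$ to*
$$
p^+(a|s)\propto\mu(a|s)\exp\big((r+\gamma PW^p)(s,a)/\alpha\big). \tag{14}
$$

*Proof.* Put
$$
A(s,a):=(r+\gamma PW^p)(s,a)-W^p(s)-\alpha\log\frac{p(a|s)}{\mu(a|s)}.
$$
By (4), $\sum_ap(a|s)A(s,a)=0$. Differentiating this equation in $\theta$ and using $\sum_a\nabla p(a|s)=0$ gives
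$$
\big((I-\gamma P_p)\nabla W^p\big)(s)=\sum_aA(s,a)\nabla p(a|s).
$$
Hence $\nabla W^p(\rho)=H\,\mathbb E_{d^p}[A\,\nabla\log p]$.

For softmax policies, $\langle\nabla\log p(a|s),w\rangle=w(s,a)-\sum_{a'}p(a'|s)w(s,a')$, which equals $A(s,a)$ when $w=A$. Thus $\nabla W^p(\rho)=H\mathcal FA$. Since $d^p>0$, the same formula shows that $\ker\mathcal F$ consists of the functions of $s$ alone. Therefore (5) adds to $\theta$ the vector $A/\alpha$ plus a function of $s$. This gives $p^+\propto p\,e^{A/\alpha}$, which is (14). ∎

The second lemma combines Pinsker's inequality with a bound of Moulin and Neu [14, Lemma A.1], whose argument we reproduce.

**Lemma 2.** *For every policy $\pi$ and softmax policy $\mu$, we have $\|v(\pi)-v(\mu)\|_\infty^2\le\frac12H^2B(\pi\|\mu)$.*

*Proof.* Both $\pi$ and $\mu$ satisfy the flow equation $\nu=(1-\gamma)\rho+\gamma\sum_{s,a}d(s,a)P(\cdot|s,a)$. Joint convexity and data processing give $D(\nu^\pi\|\nu^\mu)\le\gamma D(d^\pi\|d^\mu)$. By the chain rule,
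$$
D(d^\pi\|d^\mu)=D(\nu^\pi\|\nu^\mu)+(1-\gamma)B(\pi\|\mu)\le\gamma D(d^\pi\|d^\mu)+(1-\gamma)B(\pi\|\mu).
$$
All terms are finite, so $D(d^\pi\|d^\mu)\le B(\pi\|\mu)$. Since $r_i$ takes values in $[0,1]$, Pinsker's inequality gives
$$
|v_i(\pi)-v_i(\mu)|\le\tfrac H2\|d^\pi-d^\mu\|_1\le H\sqrt{B(\pi\|\mu)/2}.\qquad∎
$$

## B Proof in Section 3

*Proof of Proposition 1.* Let $p_0=\mu,p_1,p_2,\dots$ be the iterates of (5), and put $W_t:=W^{p_t}$. By (14), the quantity
$$
e_t(s):=(r+\gamma PW_t)(s,a)-W_t(s)-\alpha\log\frac{p_{t+1}(a|s)}{\mu(a|s)}
$$
does not depend on $a$. Average it over $a\sim\pi(\cdot|s)$ for an arbitrary policy $\pi$. The logarithm averages to $D[\pi\|\mu]-D[\pi\|p_{t+1}]$, and $r_\pi-\alpha D[\pi\|\mu]=(I-\gamma P_\pi)W^\pi$ by (4). Hence
$$
\boxed{\,e_t=(I-\gamma P_\pi)(W^\pi-W_t)+\alpha D[\pi\|p_{t+1}]\quad\text{for every policy }\pi.\,} \tag{15}
$$

*Step 1: substitute two iterates.* The choice $\pi=p_t$ gives $e_t=\alpha D[p_t\|p_{t+1}]\ge0$. The choice $\pi=p_{t+1}$ gives $W_{t+1}-W_t=(I-\gamma P_{p_{t+1}})^{-1}e_t$. By (1),
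$$
0\le e_t\le W_{t+1}-W_t. \tag{16}
$$

*Step 2: drop the divergence.* By (15) and (16), $(I-\gamma P_\pi)(W^\pi-W_t)\le W_{t+1}-W_t$. Equivalently,
$$
W^\pi-W_{t+1}\le\gamma P_\pi(W^\pi-W_t).
$$
Initially, $W^\pi-W_0\le V_r^\pi-V_r^\mu\le2H\|r\|_\infty\mathbf 1$. By induction, $W^\pi-W_t\le2H\|r\|_\infty\gamma^t\mathbf 1$ for all $\pi$ and $t$. Taking $\pi=p_{t+1}$ and using (16), we get
$$
e_t\le2H\|r\|_\infty\gamma^t\,\mathbf 1. \tag{17}
$$

*Step 3: keep the divergence.* Suppose $n\ge1$. Multiply (15) at $t=n-1$ by $\rho^\top(I-\gamma P_\pi)^{-1}$, a nonnegative row vector whose entries sum to $H$. Using (3), (17) and $W_{n-1}\le W_n$, we obtain
$$
W^\pi(\rho)-W_n(\rho)+\alpha B(\pi\|p_n)\le2H^2\|r\|_\infty\gamma^{n-1}\le2H^2\|r\|_\infty e^{-(n-1)/H}\le\epsilon.
$$
Since $\pi^+=p_n$, expanding the two regularized values by (4) gives (6).

If $n\le0$, then $\pi^+=\mu$ and the hypothesis forces $\epsilon\ge2H\|r\|_\infty$, so (6) is immediate. ∎

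## C Proof in Section 4

Put $R:=\alpha H\log|\mathcal A|$. Under (7), a direction with $\|g\|_1\le L_k$ gives a reward $r=\sum_ig_ir_i$ satisfying
$$
\frac{2H^2\|r\|_\infty}{R/K}\le\frac{2HL_kK}{\alpha\log|\mathcal A|}\le\frac{5L_kK}{c\log|\mathcal A|}.
$$
So Proposition 1 applies with $\epsilon=R/K$. For $\pi^+=\mathrm{Step}_k(g,\mu)$ and every $\pi$,
$$
\langle g,v(\pi)-v(\pi^+)\rangle\le\alpha\big[B(\pi\|\mu)-B(\pi\|\pi^+)-B(\pi^+\|\mu)\big]+R/K. \tag{18}
$$
Lemma 2 and the uniformity of $\pi_0$ give, respectively,
$$
\alpha B(\pi\|\mu)\ge2c\|v(\pi)-v(\mu)\|_\infty^2,\qquad\alpha B(\pi\|\pi_0)\le R. \tag{19}
$$

Write $v^k:=v(\pi_k)$ and $v^*:=v(\pi^*)$. Algorithms 2 and 3 both have the form $\pi_{k+1}=\mathrm{Step}_k(g_k,\pi_k)$. For either one, summing (18) with $\pi=\pi^*$ and applying (19) yields
$$
\sum_{k=0}^{N-1}\Big(\langle g_k,v^*-v^{k+1}\rangle+2c\|v^{k+1}-v^k\|_\infty^2\Big)\le2R,\qquad1\le N\le K. \tag{20}
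$$

### C.1 ARNPG-IMD for smooth scalarization

*Proof of Theorem 1.* Here $g_k=\nabla F(v^k)$. Concavity and smoothness give
$$
F(v^*)\le F(v^k)+\langle g_k,v^*-v^k\rangle\le F(v^{k+1})+\langle g_k,v^*-v^{k+1}\rangle+\tfrac\beta2\|v^{k+1}-v^k\|_\infty^2.
$$
Since $\beta/2\le2c$, inequality (20) gives $\sum_{k=1}^K(F(v^*)-F(v^k))\le2R$, which implies (8). ∎

*Proof of Corollary 1.* For a fixed problem, $t_k-H\log K$ stays bounded as $K\to\infty$, uniformly in $k$. Hence $T\sim HK\log K$ and $1/K\sim H\log T/T$. Substitute this into (8). ∎

### C.2 ARNPG-EPD for CMDP

*Proof of Theorem 2.* Put $y_k:=\lambda_k+\eta'\delta_k$, so that $g_k=(1,y_k)$. Since $\lambda_k\ge-\eta'\delta_k$, we have $y_k\ge0$. Since $\|\delta_k\|_\infty\le H$, we have $\|g_k\|_1\le L_k$, so (20) applies.

The initialization gives $0\le\lambda_0\le\eta'|\delta_0|$. Induction in (10) gives $\lambda_k\ge\eta'|\delta_k|$ for $k\ge1$. The potential
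$$
J_k:=\frac{\|\lambda_k\|_2^2-\|\eta'\delta_k\|_2^2}{2\eta'}
$$
therefore satisfies $J_0\le0\le J_k$ for $k\ge1$.

Applying $\max\{x,y\}^2\le x^2+y^2$ to (10) gives $2\eta'J_{k+1}\le\|\lambda_k+\eta'\delta_{k+1}\|_2^2$. Expanding the square yields the drift bound of [17] in the form
$$
J_{k+1}-J_k\le\langle y_k,\delta_{k+1}\rangle+\tfrac{\eta'}2\|\delta_{k+1}-\delta_k\|_2^2. \tag{21}
$$
The last term is at most $\frac{\eta'm}{2}\|v^{k+1}-v^k\|_\infty^2\le2c\|v^{k+1}-v^k\|_\infty^2$. Because $\pi^*$ is feasible and $y_k\ge0$,
$$
v_1^*-v_1^{k+1}+\langle y_k,\delta_{k+1}\rangle\le\langle g_k,v^*-v^{k+1}\rangle.
$$
Combining these bounds with (20) and $J_0\le0$ gives
$$
\sum_{k=1}^N(v_1^*-v_1^k)+J_N\le2R,\qquad1\le N\le K. \tag{22}
$$

*Optimality gap.* Take $N=K$ in (22) and use $J_K\ge0$. This proves (11).

*Constraint violation.* By (10), $\eta'\sum_{k=1}^N\delta_k\le\lambda_N-\lambda_0\le\lambda_N$. Together with (9) and $\lambda^*\ge0$, this shows that the sum in (22) is at least $-\langle\lambda^*,\lambda_N\rangle/\eta'$. Multiplying (22) by $2\eta'$, we get
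$$
\|\lambda_N-\lambda^*\|_2^2\le\|\lambda^*\|_2^2+4\eta'R+\eta'^2\|\delta_N\|_2^2\le\|\lambda^*\|_2^2+5\eta'R.
$$
The last step uses $\eta'\|\delta_N\|_2^2\le\eta'mH^2\le\alpha/2\le R$. It follows that
$$
\|\lambda_N\|_2\le2\|\lambda^*\|_2+\sqrt{5\eta'R}. \tag{23}
$$
Now (12) follows from $\sum_{k=1}^K\delta_k\le\lambda_K/\eta'$. ∎

*Proof of Corollary 2.* By (23) and the initialization, $L_k$ lies between $1$ and a constant independent of $k$ and $K$. Thus $1/K\sim H\log T/T$ as before. Substitute this into (11) and (12). ∎

### C.3 ARNPG-OMDA for max-min trade-off

Given (18) and (19), the usual analysis of optimistic mirror descent [18, 19] applies.

*Proof of Theorem 3.* For $z=(\pi,\lambda)$ and $z'=(\pi',\lambda')$, put $\mathcal B(z\|z'):=\alpha B(\pi\|\pi')+D(\lambda\|\lambda')/\eta'$. By (19), Pinsker's inequality and $\eta'\le1/(6\beta)$,
$$
\mathcal B(z\|z')\ge12\beta\|v(\pi)-v(\pi')\|_\infty^2+3\beta\|\lambda-\lambda'\|_1^2\ge\tfrac{3\beta}2\Psi\big(X(z)-X(z')\big)^2. \tag{24}
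$$

Fix $z=(\pi^*,\lambda)$ with $\lambda\in\Lambda$. Write $X:=X(z)$, $X_k:=X(z_k)$, $\tilde X_k:=X(\tilde z_k)$ and $G_k:=G(\tilde X_k)$. Applying (18) and (2) to each of the two joint steps gives
$$
\begin{aligned}
\langle G_k,X_{k+1}-\tilde X_{k+1}\rangle&\le\mathcal B(z_{k+1}\|z_k)-\mathcal B(z_{k+1}\|\tilde z_{k+1})-\mathcal B(\tilde z_{k+1}\|z_k)+R/K,\\
\langle G_{k+1},X-X_{k+1}\rangle&\le\mathcal B(z\|z_k)-\mathcal B(z\|z_{k+1})-\mathcal B(z_{k+1}\|z_k)+R/K.
\end{aligned}
$$
Let $\sigma_k:=\Psi(X_k-\tilde X_k)$ and $\tau_k:=\Psi(\tilde X_{k+1}-X_k)$. The Lipschitz property of $G$ and the triangle inequality give
$$
\langle G_{k+1}-G_k,X_{k+1}-\tilde X_{k+1}\rangle\le\beta(\tau_k+\sigma_k)\sigma_{k+1}\le\tfrac\beta2\big(\tau_k^2+\sigma_k^2+2\sigma_{k+1}^2\big).
$$

Add these three inequalities. The terms $\mathcal B(z_{k+1}\|z_k)$ cancel. By (24), the two divergences involving $\tilde z_{k+1}$ sum to at least $\frac{3\beta}2(\sigma_{k+1}^2+\tau_k^2)$. Hence
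$$
\langle G_{k+1},X-\tilde X_{k+1}\rangle\le\mathcal B(z\|z_k)-\mathcal B(z\|z_{k+1})+\tfrac\beta2(\sigma_k^2-\sigma_{k+1}^2)+2R/K. \tag{25}
$$
Since $\Phi$ is concave-convex and $\tilde\lambda_{k+1}\in\Lambda$, the left side is at least
$$
\Phi(v^*,\tilde\lambda_{k+1})-\Phi(v(\tilde\pi_{k+1}),\lambda)\ge F(v^*)-\Phi(v(\tilde\pi_{k+1}),\lambda).
$$
Sum (25) over $k$, using $\sigma_0=0$ and $\mathcal B(z\|z_0)\le R+(\log m)/\eta'$. Jensen's inequality then gives
$$
F(v^*)-\Phi\Big(\frac1K\sum_{k=1}^Kv(\tilde\pi_k),\lambda\Big)\le\frac{3R}K+\frac{\log m}{\eta'K}.
$$
Maximizing the left side over $\lambda\in\Lambda$ proves (13). ∎

*Proof of Corollary 3.* Each macro step runs two inner loops, so $1/K\sim2H\log T/T$. Substitute this into (13). ∎

## D More related works

**Comparison with the original proof** Lemma numbers in the middle column refer to [1].

| Task | Proof in [1] | Proof here |
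|---|---|---|
| Accuracy of the inner loop | Quotes [3, Theorem 1] for convergence of values and log-policies (Lemma 4) | Steps 1 and 2 of Appendix B |
| Three-point inequality | Passes to visitation distributions, computes a Hessian (Lemma 5), applies first-order optimality (Lemma 1), then transfers the result to the computed policy | Step 3 of Appendix B, one multiplication of (15) |
| Bounding values by divergence | Interpolates through infinitely many nonstationary policies (Lemmas 2 and 3) | The chain rule, following [14] |
| Constraint violation | Bounds the terminal divergence from below and completes a square to absorb $\delta_K$ | Absorbs $\delta_K$ using only that its entries lie in $[-H,H]$ |

The remaining outer-loop arguments are standard and are shared in substance with [1].

**Dependence on the discount** Taking $\alpha=cH^3$ in our theorems recovers the factor $H^5$ in the optimality gaps of [1]. For the constraint violation, [1, Corollary 2] prints the factor $H^{5/2}$, although substituting its smallest allowed $\alpha$ into its Theorem 2 gives $H^3$. Our Corollary 2 attains $H^{5/2}$ by using $\alpha=cH^2$, with $\|\lambda^*\|_2$ treated as a constant as in [1].

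**Last-iterate guarantees** Theorems 2 and 3 concern averages over the iterates, as do their counterparts in [1]. Last-iterate convergence for constrained MDPs has been studied with other algorithms, for example the augmented Lagrangian method of Lu et al. [20].
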